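# Oracle-Efficient Second-Order Regret with Stochastic Action Availability and Adversarial Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online decisions in which an adversary chooses a bounded linear loss on $\mathbb R^d$, the set of available actions is drawn independently from an unknown distribution, and only the losses of available actions are revealed. Exponential weights over policies has a second-order regret bound in this model, which gives it fast rates, but it takes exponential time. We obtain such a bound in polynomial time from a linear optimization oracle. For an oblivious adversary and loss vectors of norm polynomial in $T$, the logarithm of the number of policies is replaced by $O(d\log^2T)$. This yields expected regret $O(d\log^2T)$ for mixable losses, and $\tilde O(\sqrt{dL^*}+d)$ when the best policy has loss $L^*$. If the availability distribution can be sampled, one logarithm disappears and the adversary may be adaptive. The resulting $O(d\log T)$ bound for mixable losses is optimal when $T\ge d^2$. We also show that curvature alone is not enough: general smooth, strongly convex losses on the plane force regret $\Omega(T^{1/5})$.

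## 1 Introduction

In many repeated decision problems the feasible choices change at random. Links fail, markets close, and forecasters miss their deadlines. A good decision rule must then say what to do for each set of choices that may occur, and there are usually exponentially many such sets.

Kanade, McMahan and Bryan (2009) showed that one can compete efficiently with the best such rule when availability is stochastic, even if rewards are adversarial. Their aim was to replace exponential weights over all rules by a polynomial-time method, and they asked for an extension to geometric action sets. Later work reached regret of order $\sqrt T$ in these settings.

Exponential weights, however, guarantees much more than $\sqrt T$. Its regret is controlled by the *variance* of the loss under its own distribution. This second-order bound gives logarithmic regret for mixable losses, such as squared error and log loss, and small regret whenever some rule has small loss. It is not clear that an efficient algorithm can do the same without seeing the losses of unavailable actions. Efficient algorithms estimate those losses by correcting for availability. The correction inflates the variance, and errors of order $1/\sqrt t$ in the availability distribution can by themselves add up to $\sqrt T$.

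We show that the second-order bound can be attained efficiently, for arbitrary bounded action sets in $\mathbb R^d$ and any availability distribution. The algorithm is a version of follow-the-perturbed-leader whose perturbation adapts to the sets it has seen. It estimates no availability probabilities and uses no importance weights.

**Notation and Formal Model:** Let $\Pr_{\rm avail}$ be a distribution on a family of nonempty compact subsets of the Euclidean unit ball of $\mathbb R^d$. Each round $t=1,\dots,T$ has three steps.

*Step 1:* The adversary chooses $\theta^t\in\mathbb R^d$ with $\|\theta^t\|\le G$, such that $a\cdot\theta^t\in[0,1]$ for every action $a$ of every set in the family. We call such vectors *admissible*. The bound $G\ge1$ is known. Then $\mathcal A^t$ is drawn from $\Pr_{\rm avail}$, independently of everything so far.

*Step 2:* The algorithm sees $\mathcal A^t$ and outputs a distribution $p^t$ on it.

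*Step 3:* The algorithm learns the function $a\mapsto a\cdot\theta^t$ on $\mathcal A^t$, and nothing more. Following Neu and Valko (2014), we call this *restricted feedback*.

An *oblivious* adversary fixes all loss vectors in advance. An *adaptive* one may use the history. The algorithm accesses current and past sets through an *oracle*. Given a set, a vector $z$ and an inverse-polynomial tolerance, the oracle returns an action of the set that minimizes $a\cdot z$ up to that tolerance.

A *policy* is any measurable map $\pi$ with $\pi(\mathcal A)\in\mathcal A$. Let $\mu^t$ and $v^t$ be the mean and variance of $a\cdot\theta^t$ for $a\sim p^t$. For $\eta\in[0,1]$ define

$$\Re_\eta=\sup_\pi\ \mathbb E\sum_{t=1}^T\Big(\mu^t-\eta v^t-\pi(\mathcal A^t)\cdot\theta^t\Big).$$

Then $\Re_0$ is the usual expected regret, and a bound on $\Re_\eta$ is a second-order bound. The supremum is outside the expectation, also for adaptive adversaries.

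Exponential weights with rate $\eta>0$ on $N$ policies achieves $\Re_\eta\le(\log N)/\eta$ against those policies. For $d$ sleeping experts it suffices to use the $d!$ action lists, so $\log N\approx d\log d$. Our main result, Theorem 1, gives

$$\Re_\eta=O\big(d\log(2T)\log(2GT)/\eta\big)$$

for general sets against an oblivious adversary, in time polynomial in $d$, $T$ and $G$.

**Related Work:** If availability is also adversarial, an efficient no-regret algorithm against action lists would learn DNF formulas (Kanade and Steinke, 2014). Table 1 lists efficient algorithms for stochastic availability.

| Action sets | Feedback | Regret | Reference |
|---|---|---|---|
| $d$ experts | full | $O(\sqrt{T\log d})$ | Kanade et al. (2009) |
| $d$ arms | bandit | $\tilde O(\sqrt{dT})$ | Schneider and Zimmert (2023) |
| combinatorial | restricted | $O(\sqrt{dT\log d})$ | Neu and Valko (2014) |
| geometric | bandit | $\tilde O(d^2\sqrt T)$ | Liu et al. (2023); van Erven et al. (2025) |
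| geometric | restricted | $\tilde O(\sqrt{dL^*}+d)$ | Corollary 2 |
| geometric, mixable loss | restricted | $O(d\log^2T)$ | Corollary 1 |

*Table 1: Bounds for an unknown availability distribution, with normalized losses. The last two rows assume an oblivious adversary and $G\le{\rm poly}(T)$.*

The closest work is that of Neu and Valko. They prove a small-loss bound under full information and a $\sqrt T$ bound under restricted feedback. With a sampler for $\Pr_{\rm avail}$, van Erven et al. obtain $\tilde O(d\sqrt{L^*})$ from bandit feedback. Our results do not subsume these, which allow less feedback or a stronger adversary. Freund et al. (1997) obtain fast rates for sleeping experts against a different benchmark, a single weight vector renormalized on the awake set. We know of no earlier efficient second-order bound against all policies under restricted feedback.

Several of our ingredients have precedents.

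- Replacing the unknown future by sampled data is the random playout method (Rakhlin et al., 2012). Wu et al. (2024) take the samples from earlier epochs, as we do.
- Our update is a linear reweighting, as in Prod (Cesa-Bianchi et al., 2007), followed by moment matching, as in assumed density filtering (Opper, 1998).
- Apart from a Gaussian factor, the log-normalizer of our perturbation is the universal barrier of Nesterov and Nemirovskii (1994). Abernethy et al. (2008) brought such barriers to online learning.
- Abernethy et al. (2014) use integration by parts to analyze perturbed leaders.

The new elements are a loss estimate that balances itself over a pool of sets, and a potential that cannot increase when a set leaves the pool.

**A Motivating Example** A fund tracks a target return using whichever of $n$ assets can be traded that day. It pays the squared tracking error and sees returns only for those assets. The best portfolio depends on the available set in a way that no ranking describes, since an asset may be useful only as a hedge for another. Learning each of the $2^n$ portfolios separately gives a regret bound logarithmic in $T$ but exponential in $n$. Linearizing the problem gives polynomial dependence on $n$, but only a $\sqrt T$ bound. Corollary 3 gives $O(n^2\log^2(nT))$ in polynomial time.

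## 2 Algorithms and Analysis

We first solve an easier problem. A pool of sets $B_1,\dots,B_m$ is known in advance, and its members arrive in uniformly random order. We then reduce the original problem to this one.

**The Perturbation:** Let $h_i(z)=\min_{a\in B_i}a\cdot z$. This function is concave and 1-Lipschitz. For almost every $z$ the minimizer $a_i(z)$ is unique and equals $\nabla h_i(z)$.

Put $\sigma=2Gm^2$, and let $\gamma$ be the density of $N(0,\sigma^2{\rm Id})$. For $I\subseteq[m]$ and $x\in\mathbb R^d$, define the probability density

$$q_{I,x}(z)=\gamma(z)\exp\Big(\sum_{i\in I}h_i(z)-x\cdot z-\Lambda_I(x)\Big),$$

where $\Lambda_I(x)$ is the normalizing constant. The function $\Lambda_I$ is strictly convex, and it grows quadratically because $|h_i(z)|\le\|z\|$. So for each $R\in\mathbb R^d$, the function $\Lambda_I(x)+x\cdot R$ has a unique minimizer. This is the unique $x$ for which $q_{I,x}$ has mean $R$. We write $Q(I,R)$ for that density.

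We use two standard facts.

1. A density proportional to $\gamma$ times a log-concave function has covariance at most $\sigma^2{\rm Id}$ (Brascamp and Lieb, 1976).
2. There is a universal $C_0$ such that $(\mathbb E(b\cdot Z)^2)^{1/2}\le C_0\,\mathbb E|b\cdot Z|$ for every log-concave random vector $Z$ and every $b$ (Borell, 1974).

Figure 1 gives the algorithm. The vector $R$ is a cumulative loss estimate, $Z$ is its perturbed version, and $I$ indexes the sets not yet played.

> **Parameters:** $\eta\in(0,1]$; pool $B_1,\dots,B_m$
> $I=[m]$, $R=0$
> **for** $s=1,\dots,m$
> &emsp; Receive an index $j\in I$
> &emsp; With $Z\sim Q(I,R)$, output the distribution of $a_j(Z)$
> &emsp; Observe the losses $a\cdot\theta^s$ for $a\in B_j$
> &emsp; $\hat\theta_j=-\mathbb E\big[(Z-R)\,(a_j(Z)\cdot\theta^s)\big]$
> &emsp; $R\leftarrow R+\eta\hat\theta_j$, $\ I\leftarrow I\setminus\{j\}$

*Figure 1: Algorithm MPL (Moment-matched Perturbed Leader).*

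For the next three lemmas, fix $I$, $R$ and an admissible $\theta$. Let $Q=Q(I,R)=q_{I,x}$, let $Z\sim Q$, and let $\Gamma$ be the covariance of $Z$. For $i\in I$ write

$$\bar a_i=\mathbb E\,a_i(Z),\quad f_i(z)=a_i(z)\cdot\theta,\quad \mu_i=\mathbb E f_i(Z),\quad v_i={\rm Var}\,f_i(Z),$$

and $\hat\theta_i=-\mathbb E[(Z-R)f_i(Z)]$. Each $\hat\theta_i$ depends on $\theta$ only through the losses on $B_i$. The first lemma says that these estimates sum to $\theta$, up to a term caused by the Gaussian factor.

**Lemma 1.** *We have*

$$x=\sum_{i\in I}\bar a_i-\frac R{\sigma^2},\qquad -\sum_{i\in I}\mathbb E\big[(Z-R)\,a_i(Z)^\top\big]={\rm Id}-\frac\Gamma{\sigma^2}.\tag1$$

*In particular $\sum_{i\in I}\hat\theta_i=({\rm Id}-\Gamma/\sigma^2)\theta$. Also $\|\hat\theta_i\|\le\sigma/2$.*

*Proof.* The density $Q$ is locally Lipschitz with Gaussian tails, and almost everywhere

$$\nabla\log Q(z)=\sum_{i\in I}a_i(z)-x-z/\sigma^2.$$

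Integration by parts gives $\mathbb E\,\nabla\log Q(Z)=0$ and $\mathbb E[(Z-R)\nabla\log Q(Z)^\top]=-{\rm Id}$. These are the two identities in (1). Applying the second to $\theta$ gives the sum of the estimates. Finally, for a unit vector $e$, Cauchy–Schwarz gives $|e\cdot\hat\theta_i|\le\sqrt{e^\top\Gamma e\;v_i}\le\sigma/2$. □

**The Potential:** Fix arbitrary comparison actions $u_i\in B_i$, and let

$$g_I(z)=\sum_{i\in I}\big(u_i\cdot z-h_i(z)\big).$$

Each term is the suboptimality of $u_i$ under the loss vector $z$, so it is nonnegative. For a density $p$ put

$$F_I(p)=\mathbb E_p\,g_I+{\rm KL}(p\,\|\,\gamma),\qquad \Phi(I,R)=F_I\big(Q(I,R)\big)\ge0.$$

Finally, let $b=\sum_{i\in I}(u_i-\bar a_i)$.

**Lemma 2.** *Every density $p$ with mean $R'$ and finite $F_I(p)$ satisfies*

$$F_I(p)=\Phi(I,R)+\big(b+R/\sigma^2\big)\cdot(R'-R)+{\rm KL}(p\,\|\,Q).\tag2$$

*Hence $\Phi(I,R)$ is the minimum of $F_I$ over densities with mean $R$. Moreover:*

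*(i) $\Phi(I',R)\le\Phi(I,R)$ whenever $I'\subseteq I$;*

*(ii) $\Phi([m],0)\le2\sqrt d+d\log(\sigma m)$;*

*(iii) $\Phi(I,R+\xi)\le\Phi(I,R)+3m\|\xi\|$ whenever $\|R\|\le m\sigma$ and $\|\xi\|\le1$.*

*Proof.* Let $y=\sum_{i\in I}u_i-x$. By (1), $y=b+R/\sigma^2$. Since $\log(Q/\gamma)=-g_I+y\cdot z-\Lambda_I(x)$, we have

$$F_I(p)={\rm KL}(p\,\|\,Q)+y\cdot R'-\Lambda_I(x).$$

Subtracting the case $p=Q$ proves (2), and taking $R'=R$ gives the description as a minimum.

Part (i) follows because $g_{I'}\le g_I$.

For (ii), take $p=N(0,m^{-2}{\rm Id})$. The bound $g_{[m]}(z)\le2m\|z\|$ gives $\mathbb E_p\,g_{[m]}\le2\sqrt d$, and ${\rm KL}(p\|\gamma)\le d\log(\sigma m)$.

For (iii), translate $Q$ by $\xi$. The mean of $g_I$ rises by at most $2m\|\xi\|$. The divergence from $\gamma$ rises by $(2R\cdot\xi+\|\xi\|^2)/(2\sigma^2)\le\|\xi\|$. □

Part (i) is what makes sampling without replacement harmless. The departing set is correlated with the update it produces, but its departure can only help, whatever that update is.

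The next lemma is the main step. The vector $\xi$ allows for numerical error.

**Lemma 3.** *Let $I\neq\emptyset$ and $\|R\|\le(m-1)\sigma$. Draw $j$ uniformly from $I$, and let $R'=R+\eta\hat\theta_j+\xi$, where $\xi$ is any random vector with $\|\xi\|\le1/m^2$. Put $\rho=\mathbb E_j[\mu_j-\eta v_j-u_j\cdot\theta]$. Then*

$$\mathbb E\,\Phi(I\setminus\{j\},R')\le\Phi(I,R)-\eta\rho+\frac4m+\frac{C_0}{m^2}\big(\Phi(I,R)+d\big).$$

*Proof.* Write $\Phi=\Phi(I,R)$ and define

$$p_j(z)=Q(z)\big(1-\eta(f_j(z)-\mu_j)\big).$$

This is a density, because $\eta\le1$ and $f_j\in[0,1]$. Its mean is $R+\eta\hat\theta_j$, which has norm at most $m\sigma$. Its divergence from $Q$ is at most the $\chi^2$ divergence, which equals $\eta^2v_j$. Applying parts (i) and (iii) of Lemma 2, and then (2) with $p=p_j$, gives

$$\Phi(I\setminus\{j\},R')\le\Phi+\eta\big(b+R/\sigma^2\big)\cdot\hat\theta_j+\eta^2v_j+\frac3m.\tag3$$

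By Lemma 1,

$$\mathbb E_j\Big[\big(b+R/\sigma^2\big)\cdot\hat\theta_j\Big]=\frac1{|I|}\Big(b\cdot\theta+\frac{R^\top({\rm Id}-\Gamma/\sigma^2)\theta}{\sigma^2}-\frac{b^\top\Gamma\theta}{\sigma^2}\Big).\tag4$$

The first term contributes $b\cdot\theta/|I|=\mathbb E_j[u_j\cdot\theta-\mu_j]$. Since $0\preceq\Gamma\preceq\sigma^2{\rm Id}$, the second contributes at most $mG/\sigma=1/(2m)$.

For the third term, note that $\bar a_i$ lies in the convex hull of $B_i$. Therefore

$$g_I(z)-b\cdot z=\sum_{i\in I}\big(\bar a_i-a_i(z)\big)\cdot z\ge0.$$

Taking the trace in (1) shows that this function has mean $d-{\rm tr}\,\Gamma/\sigma^2\le d$ under $Q$. So $b\cdot z$ is a difference of two nonnegative functions, and

$$\mathbb E|b\cdot Z|\le\mathbb E\,g_I(Z)+d\le\Phi+d.$$

By Cauchy–Schwarz and the two standard facts,

$$\frac{|b^\top\Gamma\theta|}{\sigma^2}\le\frac{C_0(\Phi+d)\,\sigma G}{\sigma^2}=\frac{C_0(\Phi+d)}{2m^2}.$$

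Substituting these three bounds into (4) and taking expectations in (3) proves the lemma. □

The distributions in MPL are log-concave, so the algorithm can be implemented by sampling. The following lemma is proved in Appendix A.

**Lemma 4.** *Let $j\in I$, $\|R\|\le m\sigma$ and $\delta\in(0,1]$. With ${\rm poly}(d,m,G,1/\delta)$ operations and oracle calls, one can generate pairs $(Z_l,\tilde a_l)\in\mathbb R^d\times B_j$, $l=1,\dots,N$, with the following property. For each fixed admissible $\theta$, with probability at least $1-\delta$:*

- *the empirical mean and variance of $\tilde a_l\cdot\theta$ are within $\delta$ of $\mu_j$ and $v_j$; and*
- *the vector $-\frac1N\sum_l(Z_l-R)(\tilde a_l\cdot\theta)$ is within $\delta$ of $\hat\theta_j$.*

From now on MPL means the implemented algorithm, with $\delta=1/m^2$. It outputs the uniform distribution on the $\tilde a_l$. It updates $R$ using the empirical estimate, projected onto the ball of radius $\sigma$. The projection cannot increase the error, and it ensures that $\|R\|\le(s-1)\sigma$ before step $s$.

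**Lemma 5.** *Fix a pool and actions $u_i\in B_i$. Let $j_1,\dots,j_m$ be a uniformly random ordering of $[m]$, and let each $\theta^s$ be an admissible vector determined by $j_1,\dots,j_{s-1}$. For every $m'\le m$, the outputs of MPL satisfy*

$$\mathbb E\sum_{s=1}^{m'}\big(\mu^s-\eta v^s-u_{j_s}\cdot\theta^s\big)=O\big(d\log(2Gm)/\eta\big).$$

*Proof.* Since $v^s\le\mu^s$, each summand lies in $[-1,1]$. Consider a corrected run that substitutes the exact quantities whenever the event of Lemma 4 fails. It differs from the real run with probability at most $1/m$, which changes the expected sum by at most 2. Replacing its empirical means and variances by the exact ones costs at most 2 more.

It remains to bound $\sum_s\mathbb E\rho_s$, where $\rho_s$ is the quantity in Lemma 3 at step $s$ of the corrected run. Let $\varphi_s$ be $d$ plus the expected potential before step $s$. Given the past, $j_s$ is uniform on $I$, so Lemma 3 gives

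$$\varphi_{s+1}\le(1+C_0/m^2)\,\varphi_s-\eta\,\mathbb E\rho_s+4/m.\tag5$$

As $\rho_s\ge-1$, iterating (5) shows that $\varphi_s\le e^{C_0}(\varphi_1+5m)$ for all $s\le m$. Summing (5) and using $\varphi_{m'+1}\ge0$ now gives

$$\eta\sum_{s\le m'}\mathbb E\rho_s\le\varphi_1+4+\frac{C_0e^{C_0}}m(\varphi_1+5m)=O(\varphi_1).$$

By Lemma 2(ii), $\varphi_1=O(d\log(2Gm))$. □

**Unknown Availability:** MPL needs to know the sets that are still to come. We let sets from earlier rounds stand in for them, and rerun MPL from the start of the current epoch on every round. This is possible because restricted feedback does not depend on what was played. Figure 2 gives the details.

> **Parameter:** $\eta\in(0,1]$
> On round 1, play any available action
> **for** $m=1,2,4,\dots$ and $s=1,\dots,m$, on round $t=m+s$
> &emsp; Form the list $(\mathcal A^{m+1},\dots,\mathcal A^{m+s},\ \mathcal A^{s+1},\dots,\mathcal A^{m})$
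> &emsp; Label its $m$ entries $B_1,\dots,B_m$ in a uniformly random order
> &emsp; Start a fresh MPL on this pool, presenting the sets in list order
> &emsp; For steps $1,\dots,s-1$, give it the recorded feedback of rounds $m+1,\dots,t-1$
> &emsp; Let $p^t$ be its output at step $s$

*Figure 2: Algorithm SMPL (Sleeping MPL).*

If a sampler for $\Pr_{\rm avail}$ is given, we use a single epoch with $m=T$. The list on round $t$ is then $\mathcal A^1,\dots,\mathcal A^t$, followed by $T-t$ fresh samples.

**Theorem 1.** *Let $\eta\in(0,1]$ and let $\Pr_{\rm avail}$ be arbitrary. SMPL uses ${\rm poly}(d,T,G)$ operations and oracle calls, and satisfies the following bounds with a universal constant $C$.*

*(a) With no knowledge of $\Pr_{\rm avail}$, against an oblivious adversary,*

$$\Re_\eta\le\frac{C\,d\log(2T)\log(2GT)}\eta.$$

*(b) With a sampler for $\Pr_{\rm avail}$, against an adaptive adversary,*

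$$\Re_\eta\le\frac{C\,d\log(2GT)}\eta.$$

*Proof.* The running time follows from Lemma 4. Fix a policy $\pi$. When an i.i.d. list is labelled in a uniformly random order, the order of the labels is uniform and independent of the labelled pool. So Lemma 5 applies to such a list conditionally on the pool, with $u_i=\pi(B_i)$.

(a) Fix an epoch. Consider one reference run of MPL on the true list $(\mathcal A^{m+1},\dots,\mathcal A^{2m})$, randomly labelled, with losses $\theta^{m+1},\theta^{m+2},\dots$. If $2m>T$, complete the list with independent sets and stop the run at round $T$.

On round $m+s$, both the list used by SMPL and the true list consist of $m$ independent draws from $\Pr_{\rm avail}$. Both have $\mathcal A^{m+s}$ in position $s$, and the loss vectors are fixed. Hence $(\mathcal A^{m+s},p^{m+s})$ has the same distribution as the set and the output at step $s$ of the reference run.

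The two therefore contribute equally in expectation to the sum defining $\Re_\eta$. By linearity of expectation and Lemma 5, the epoch contributes $O(d\log(2Gm)/\eta)$. There are at most $\log_2(2T)$ epochs, and round 1 contributes at most 1.

(b) Run a reference copy of MPL on $(\mathcal A^1,\dots,\mathcal A^T)$ with its own randomness, and feed it the loss vectors of the real game. Condition on the real history before round $t$, on $\theta^t$ and on $\mathcal A^t$. In both the reference list and the list used on round $t$, the last $T-t$ sets are independent draws from $\Pr_{\rm avail}$. So the two outputs at step $t$ have the same conditional distribution.

To bound the reference run, condition on the coins of the adversary and on all coins and auxiliary samples of the real algorithm. These are independent of the true list and of the reference run's randomness. Each $\theta^t$ is now a function of $\mathcal A^1,\dots,\mathcal A^{t-1}$, so Lemma 5 applies. □

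**Fast Rates:** Let $K$ denote the numerator in whichever part of Theorem 1 applies, so that $\Re_\eta\le K/\eta$.

Suppose the learner may combine available actions into a prediction, which need not itself be an action. The loss is *$\alpha$-mixable* (Vovk, 1998) if every finitely supported $p$ on an available set can be converted into a prediction whose loss is at most

$$-\frac1\alpha\log\mathbb E_{a\sim p}\,e^{-\alpha\,a\cdot\theta}$$

for every $\theta$ the adversary may choose. For an $\alpha$-exp-concave loss on a convex decision set, averaging the decisions is such a conversion. Mixability is preserved when $\alpha$ decreases, so we take $\alpha\le1$.

**Corollary 1.** *Under the assumptions of either part of Theorem 1, suppose the loss is $\alpha$-mixable. Converting the outputs of SMPL with $\eta=\alpha/4$ gives expected regret at most $4K/\alpha$ against every policy.*

*Proof.* Let $X=-\alpha(a\cdot\theta^t-\mu^t)$ with $a\sim p^t$. Then $X\in[-1,1]$, so $e^X\ge1+X+X^2/3$. Since $v^t\le1/4$,

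$$\log\mathbb E\,e^X\ge\log(1+\alpha^2v^t/3)\ge\alpha^2v^t/4.$$

The prediction therefore has loss at most $\mu^t-\alpha v^t/4$, and the regret is at most $\Re_{\alpha/4}$. □

**Corollary 2.** *Against an oblivious adversary, let $L^*$ be the expected total loss of the best policy. There is an oracle-efficient algorithm that plays available actions, does not know $L^*$, and has expected regret $O(\sqrt{KL^*}+K)$.*

*Proof.* Play $a\sim p^t$. As $v^t\le\mu^t$, the expected total loss $L$ satisfies $(1-\eta)L\le L^*+K/\eta$. For $\eta\le1/2$ this gives $L-L^*\le2\eta L^*+2K/\eta$. One of the values $\eta=2^{-i}$, $1\le i\le\lceil\log_2(2T)\rceil$, makes this $O(\sqrt{KL^*}+K)$.

Run a copy for each value. The mean loss of every copy is observed, so the copies can be treated as $N$ experts. The algorithm of Auer et al. (2002) has regret $O(\sqrt{L'\log N}+\log N)$ to an expert of total loss $L'$. By Jensen's inequality, this overhead is absorbed in the stated bound. □

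For example, Corollary 2 covers shortest paths in a directed acyclic graph with arbitrarily correlated edge failures, provided that some path always survives.

## 3 Applications and Lower Bounds

Linearity is needed only after a change of coordinates. Theorem 1 thus applies to nonlinear losses that lie in a known $d$-dimensional space of functions, provided the oracle can be implemented. We give one convex and one nonconvex example. Both are stated for an oblivious adversary and an unknown availability distribution.

**Least Squares on Random Polytopes:** On each round a polytope $P^t$ in the unit ball of $\mathbb R^n$ is drawn i.i.d. and given by linear constraints. The learner picks $w\in P^t$ and pays $\|X^tw-y^t\|^2$, where $\|X^t\|_{\rm op}\le1$ and $\|y^t\|\le1$. It then learns this quadratic on $P^t$, or equivalently on the affine hull of $P^t$.

**Corollary 3.** *A polynomial-time algorithm has expected regret $O(n^2\log(2T)\log(2nT))$ against every map that assigns to each polytope one of its points.*

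*Proof.* The oracle must handle indefinite quadratics, so we use a relaxation. Let $\mathcal W_P$ be the set of matrices

$$W=\begin{pmatrix}1&w^\top\\ w&ww^\top+U\end{pmatrix}\succeq0$$

with $w\in P$, ${\rm tr}\,W\le2$, and range contained in ${\rm span}\{(1,w'):w'\in P\}$. Linear optimization over $\mathcal W_P$ is a bounded semidefinite program, which the ellipsoid method solves to the required tolerance. Taking $U=0$ embeds $P$ in $\mathcal W_P$.

With $M=(-y,\ X)$, assign to $W$ the loss

$$\ell(W)=\langle W,M^\top M\rangle=\|Xw-y\|^2+{\rm tr}(XUX^\top).$$

Since $U\succeq0$ and ${\rm tr}\,U\le1-\|w\|^2$, this lies in $[0,4]$. By the range constraint, the feedback determines it. Apply Theorem 1(a) with $a=W/2$, $\theta=M^\top M/2$ and $\eta=1/4$. Here $d=O(n^2)$ and $G=\sqrt{n+1}$.

Play $\bar w$, the mean of $w$ under $p^t$. Write $\ell(W)=\|\phi\|^2$ with $\phi=\big(Xw-y,\sqrt{{\rm tr}(XUX^\top)}\big)$. The squared norm is 4-Lipschitz on the ball of radius 2, so

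$${\rm Var}\,\ell\le16\,\mathbb E\|\phi-\mathbb E\phi\|^2\le16\big(\mathbb E\ell-\|X\bar w-y\|^2\big).$$

As $a\cdot\theta=\ell/4$, this says that $\|X\bar w-y\|^2\le4(\mu^t-v^t/4)$. The regret is at most $4\Re_{1/4}$. □

Faces of the simplex give the motivating example. The proof is unchanged if $P$ is the unit ball of a coordinate subspace. That case is linear regression with features missing completely at random, where the comparator uses a separate predictor for each pattern. For adversarial patterns, the regret against this comparator is exponential in $n$ (Rostamizadeh et al., 2011).

**Tree Models with Sleeping Variables:** The adversary picks $z^t\in\{0,1\}^n$, and a nonempty set $S^t\subseteq[n]$ is drawn i.i.d. The learner sees $S^t$ and announces a distribution on $\{0,1\}^{S^t}$. It then sees only $z^t_{S^t}$ and pays log loss. The comparator uses a separate tree-structured distribution for each $S$, with its own tree and its own conditional probabilities.

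**Corollary 4.** *A polynomial-time algorithm has expected regret $O(n^3\log^3(2nT))$ against this comparator.*

*Proof.* Let $M=4nT$. Round each conditional probability $p$ to $(\lfloor(M-2)p\rfloor+1)/M$. Both outcomes retain at least a fraction $1-2/M$ of their probability, so the comparator's total loss rises by at most 1. A rounded model has loss at most $L=n\log M$ per round.

This loss is linear in the $4n^2$ indicators $\mathbf 1[z_i=c,\ z_j=c']$, where $j=i$ is used for the root. After dividing it by $L$ and rescaling, we are in our model with $d=4n^2$ and $G=2n$. The oracle optimizes each conditional probability on each possible arc by enumeration. It then finds a minimum-cost arborescence for each root (Edmonds, 1967).

Predicting with the mixture shows that the normalized loss is $L$-mixable, and hence 1-mixable. Apply Corollary 1 and multiply by $L$. □

**Lower Bounds:** The dependence on $d$ is optimal. One might hope to replace $d$ by the dimension of the decision space. With full information this is possible, by the averaging argument that Kanade et al. use for their algorithm EWSA. For instance, running gradient descent separately for each feasible set gives $O(\log T)$ regret on Lipschitz, strongly convex losses (Hazan et al., 2007). Under restricted feedback this fails.

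**Theorem 2.** *There is a universal $c>0$ such that the following hold for every algorithm, even if it knows $\Pr_{\rm avail}$ and the adversary is oblivious.*

*(a) For $d\ge3$, there is a $\frac12$-mixable problem with $G\le2\sqrt d$ on which the worst-case expected regret is at least $c\,d\log(1+T/d)$.*

*(b) For each $T$, there is a distribution on line segments in $[0,1]\times[-2,2]$ for which the worst-case expected regret is at least $c\,T^{1/5}$. The losses have values and gradients bounded by a constant, and Hessians between ${\rm Id}$ and $24\,{\rm Id}$.*

The proof is in Appendix A. For $T\ge d^2$, part (a) matches Corollary 1 up to a constant factor when a sampler is available, and up to a factor $\log T$ otherwise.

## 4 Conclusions

Under stochastic availability and restricted feedback, a linear optimization oracle suffices to obtain a second-order bound against all policies in polynomial time. Polylogarithmic regret for mixable losses and small-loss bounds follow as they do for exponential weights.

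Several questions remain. Without a sampler, we do not know whether the second logarithm is necessary, or whether the same bound holds against an adaptive adversary. Our bounds hold in expectation, and the reduction in Theorem 1 does not directly give concentration. The running time is a large polynomial that depends on $T$, so a practical implementation would need a cheaper way to maintain the perturbation.

## A Omitted Proofs

**Proof of Lemma 4.** Throughout, "polynomial" means polynomial in $d,m,G$ and the inverse of the desired accuracy.

*Sampling for a given $x$.* We use the following result (Applegate and Kannan, 1991; Frieze et al., 1994). Let $H$ be concave and $L$-Lipschitz on a cube of side at most $L$ in $\mathbb R^d$. A Metropolis walk on a fine grid, followed by a uniform draw from the final cell, samples the density proportional to $e^H$ to total variation $\varepsilon$ using ${\rm poly}(d,L,1/\varepsilon)$ evaluations of $H$.

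Let $\|x\|\le m+1$. By (1), the mean of $q_{I,x}$ has norm at most $\sigma^2(2m+1)$. Its covariance is at most $\sigma^2{\rm Id}$. By Chebyshev's inequality, a cube of polynomial size holds all but $\varepsilon$ of its mass. On this cube, $\log q_{I,x}$ is concave with a polynomial Lipschitz constant.

Up to an additive constant, $|I|$ oracle calls of tolerance $\delta'$ evaluate $\log q_{I,x}$ to within $m\delta'$. This changes each acceptance probability of the walk by at most $2m\delta'$. With an inverse-polynomial $\delta'$, we can therefore sample $q_{I,x}$ to any inverse-polynomial accuracy.

*Sampling from $Q$.* Let $x^*$ minimize $\Psi(x)=\Lambda_I(x)+x\cdot R$, so that $Q=q_{I,x^*}$. By (1), $\|x^*\|\le m+1$. Directly from the densities,

$${\rm KL}(Q\,\|\,q_{I,x})=\Psi(x)-\Psi(x^*).$$

For $Z\sim q_{I,x}$, the vector $R-Z$ is an unbiased estimate of $\nabla\Psi(x)$. On the ball of radius $m+1$, its second moment is bounded by a polynomial $V^2$. After $N'$ steps of projected stochastic gradient descent on this ball, the averaged iterate $\bar x$ satisfies

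$$\mathbb E\Psi(\bar x)-\Psi(x^*)\le(m+1)V/\sqrt{N'}.$$

By the inequalities of Pinsker and Jensen, a draw from $q_{I,\bar x}$ is within $\varepsilon$ of $Q$ in total variation for a polynomial $N'$. Replacing the $N'+1$ exact draws by draws of accuracy $\varepsilon/(N'+1)$ adds at most $\varepsilon$.

Repeat this procedure independently to obtain $Z_1,\dots,Z_N$. For a small enough inverse-polynomial $\varepsilon$, these can be coupled with exact independent samples from $Q$, except with probability $\delta/2$. So we may treat them as exact.

*Approximate minimizers.* Let $\tilde a_l$ be the oracle's answer for $B_j$ at $Z_l$, with tolerance $\delta'$. Fix a unit vector $e$ and $\tau>0$, and put

$$\Delta(z)=\frac{h_j(z)-h_j(z-\tau e)}\tau\in[-1,1].$$

Any $\delta'$-minimizer $a$ at $z$ satisfies $h_j(z\pm\tau e)\le h_j(z)+\delta'\pm\tau\,a\cdot e$. Thus

$$\Delta(z+\tau e)-\delta'/\tau\le a\cdot e\le\Delta(z)+\delta'/\tau.$$

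This holds for both $\tilde a_l$ and $a_j(Z_l)$. The $L^1$ distance between $Q$ and its translate by $\tau e$ is at most $\tau\,\mathbb E\|\nabla\log Q(Z)\|$. By (1), $\nabla\log Q(Z)=\sum_i(a_i(Z)-\bar a_i)-(Z-R)/\sigma^2$. It follows that

$$\mathbb E\big|(\tilde a_l-a_j(Z_l))\cdot e\big|\le\mathbb E\big[\Delta(Z)-\Delta(Z+\tau e)\big]+\frac{2\delta'}\tau\le\tau\big(2m+\sqrt d\big)+\frac{2\delta'}\tau.$$

Take $e$ parallel to $\theta$ and $\tau=\sqrt{\delta'}$. Then the error $E_l=\tilde a_l\cdot\theta-f_j(Z_l)$ satisfies

$$\mathbb E|E_l|\le\kappa:=G(2m+\sqrt d+2)\sqrt{\delta'}.$$

As $|E_l|\le1$, Cauchy–Schwarz also gives $\mathbb E\|(Z_l-R)E_l\|\le\sigma\sqrt{d\kappa}$.

*Averaging.* The quantities $f_j(Z)$, $f_j(Z)^2$ and $(Z-R)f_j(Z)$ have second moments at most $1$, $1$ and $d\sigma^2$. For a polynomial $N$, Chebyshev's inequality controls their empirical averages. For an inverse-polynomial $\delta'$, Markov's inequality controls the effect of the errors $E_l$. Together these give the stated accuracy, except with probability $\delta/2$. □

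**Proof of Theorem 2.** Both parts use the same estimation problem. Let $\lambda$ be the density $\cos^2(\pi u/2)$ on $[-1,1]$. It has mean zero and Fisher information $\pi^2$.

Fix $N\ge1$ and $h\in(0,1]$. Before play, draw $\beta_1/h,\dots,\beta_N/h$ and $\epsilon^1,\dots,\epsilon^T$ independently from $\lambda$. On round $t$, an index $i$ is drawn uniformly from $[N]$. The learner picks a real number $w$, pays $(w-\beta_i-\epsilon^t)^2$, and observes $\beta_i+\epsilon^t$. Its expected excess loss over the policy $i\mapsto\beta_i$ is $\mathbb E(w-\beta_i)^2$.

The van Trees inequality (Gill and Levit, 1995) says that the Bayes squared error is at least the reciprocal of the sum of the Fisher informations of the prior and of the data. If index $i$ has appeared $k$ times before, this bound is $1/(\pi^2/h^2+\pi^2k)$. Since $\mathbb Ek=(t-1)/N$, Jensen's inequality shows that the expected regret is at least

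$$\sum_{t=1}^T\frac1{\pi^2\big(h^{-2}+(t-1)/N\big)}\ge\frac N{\pi^2}\log\Big(1+\frac{h^2T}N\Big).\tag6$$

Some fixed choice of the $\beta_i$ and $\epsilon^t$ attains at least this value, and it defines an oblivious adversary.

(a) Take $h=1$ and $N=\lfloor d/3\rfloor$, and divide the loss by 16. Give index $i$ its own three coordinates. In these coordinates its action set is $\{(w^2,w,1)/5:|w|\le2\}$. The corresponding block of $\theta^t$ is $\frac5{16}(1,-2y,y^2)$, with $y=\beta_i+\epsilon^t\in[-2,2]$.

Then $\|\theta^t\|\le2\sqrt d$. The loss $(w-y)^2/16$ lies in $[0,1]$ and is $\frac12$-exp-concave in $w$ on $[-2,2]$. The claim follows from (6).

(b) Take $N=\lceil T^{1/5}\rceil$. Fix a smooth $\psi:\mathbb R\to[0,1]$ supported in $(-\frac12,\frac12)$ with $\psi(0)=1$. Put

$$s_i=\frac{i-1/2}N,\qquad \beta(s)=\sum_{i=1}^N\beta_i\,\psi\big(N(s-s_i)\big).$$

Let $h=c_1/N^2$, where the constant $c_1\le1$ is small enough that $|\beta'|\le1$ and $|\beta''|\le1$. The available sets are the segments $\{s_i\}\times[-2,2]$, and the loss is

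$$f^t(s,w)=\big(w-\beta(s)-\epsilon^t\big)^2+6s^2.$$

The residual $r=w-\beta(s)-\epsilon^t$ satisfies $|r|\le4$, so values and gradients are bounded by a constant. The second derivative of $f^t$ in a unit direction $(e_1,e_2)$ is

$$2\big(e_2-\beta'(s)e_1\big)^2+\big(12-2r\beta''(s)\big)e_1^2.$$

This is at least $(e_2^2-2e_1^2)+4e_1^2\ge1$ and at most $4+20=24$.

On segment $i$, the loss is that of the estimation problem plus a known constant. Since $h^2T/N\ge c_1^2/32$, inequality (6) gives regret $\Omega(N)=\Omega(T^{1/5})$. □
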